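# Existence and Tail Bounds for Minimal Forecast Horizons in Minimax Dynamic Programs with Gaussian Perturbations and Bounded Relative Values: Applications to Dynamic Lot-sizing Models

Claude

*Autonomous unpublished manuscript*

An undiscounted dynamic program need not have a forecast horizon. We consider nonstationary programs with $M$ states per stage whose relative values are bounded in expectation, and we add independent Gaussian perturbations to the costs of the states. The recursion need only be monotone and commute with the addition of constants, so robust programs, risk-averse programs and zero-sum games are included. If the initial decision is a finite minimax problem, we prove that a forecast horizon exists almost surely. The minimal horizon exceeds $n$ with probability at most $C/n$, where $C$ is polynomial in $M$, the inverse noise level and the other size parameters. The order $1/n$ is attained by a game with two states. For shortest path problems with bounded arc lengths we obtain an exponential tail, and we determine its worst-case scale over perturbations of bounded Fisher information. Both results are applied to lot-sizing.

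(*Minimal Forecast Horizons; Smoothed Analysis; Robust Dynamic Programming; Lot-sizing*)

## 1. Introduction

A planner who solves a dynamic program over a finite horizon would like to know whether the first decision would survive a look further ahead. A stage beyond which no data can change this decision is called a forecast horizon. Federgruen and Tzur (1995) showed how to detect the minimal forecast horizon in a broad class of deterministic programs, and reported that it is very short in lot-sizing models. They set aside the question of its existence, and gave no bound on its length. Without discounting, it can fail to exist even when there are only two states.

In this paper we show that small random perturbations of the costs create forecast horizons, and we bound their length. The model is otherwise arbitrary and may change at every stage. Our structural assumption is that no state is much better than another. In §2 we prove that
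$$\Pr(L^*>n)\le C/n,$$
where $L^*$ is the minimal forecast horizon and $C$ is polynomial in the size of the model. This requires an independent Gaussian perturbation at every state and a finite initial decision problem. It requires no discounting, mixing, stationarity, convexity or concavity. The degree of our polynomial is in the hundreds, so the bound is not a numerical tool. Its order in $n$ is exact, however. In particular, the minimal forecast horizon of a minimax program can have infinite mean.

In §3 we return to the networks of Federgruen and Tzur, where the tail turns out to be exponential. Suppose that arcs have length at most $M$, nearby values differ by at most $J$, and the perturbations have Fisher information at most $\sigma^{-2}$. For large $J/\sigma$, the worst-case expected horizon is then of order $M^2J^2/\sigma^2$. In lot-sizing with concave costs, only the setup costs need to be perturbed. In §4 we treat lot-sizing with backlogging and ambiguous demand distributions, and §5 lists further examples.

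Existence results for forecast horizons have relied mainly on discounting (Bean and Smith 1984, Bès and Sethi 1988), ergodicity of the transitions (Hopp et al. 1987), or monotonicity of optimal policies (Cheevaprawatdomrong et al. 2007). Chand et al. (2002) survey the field. The lot-sizing literature is discussed in §3.2.

The closest result known to us is that of Merlet (2010). He proves that products of i.i.d. max-plus matrices generically forget their initial condition. His theorem is qualitative and concerns one decision maker. Loff and Skomra (2024, 2026) and Asadi et al. (2026) give smoothed analyses of stationary deterministic games, where the same perturbation is reused at every stage. Bednarski et al. (2025) treat perturbed nonstationary products of linear maps. The synchronization theorems of Flandoli et al. (2017) use an order on the state space, which is lost when value functions are taken modulo constants. We know of no earlier bound for general minimax recursions.

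Our proofs borrow several ideas. Setting a bounded boundary effect against a shift of the disorder goes back to Aizenman and Wehr (1990). Spreading a shift over many steps of a nonexpansive iteration appears in Feldman et al. (2018). Identity (A2) is the quadratic comparison identity for products of stochastic matrices; see Touri and Nedić (2014). The coupling in §3 is modeled on the competition argument of Häggström and Pemantle (2000).

## 2. Minimax Dynamic Programs with Perturbed Costs

Each stage $t\ge1$ has $M\ge2$ states. For $x\in\mathbb R^M$, let $\|x\|$ be the maximum norm, let $|x|_1$ and $|x|_2$ be the $\ell_1$ and $\ell_2$ norms, and let $\operatorname{sp}(x)=\max_v x_v-\min_v x_v$. A scalar is identified with the corresponding constant vector.

**DEFINITION 1.** A map $T:\mathbb R^M\to\mathbb R^M$ is a *Bellman operator* if $x\le x'$ implies $Tx\le Tx'$, and $T(x+\alpha)=Tx+\alpha$ for every scalar $\alpha$.

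Any finite-valued map built from additive costs, expectations, minima and maxima is of this type. The definition gives
$$\alpha\le x'-x\le\beta\quad\Longrightarrow\quad\alpha\le Tx'-Tx\le\beta \tag{1}$$
for scalars $\alpha,\beta$. Hence $T$ is nonexpansive in both $\|\cdot\|$ and $\operatorname{sp}$.

Fix Bellman operators $T_1,T_2,\dots$. A visit to state $v$ at stage $t$ carries an additional cost $\xi_t(v)$. These costs are independent $N(0,\sigma^2)$ variables with $\sigma>0$. They are part of the data, so a planner who forecasts $n$ stages knows $\xi_1,\dots,\xi_n$. The value functions satisfy
$$V_t=T_t(V_{t+1}+\xi_{t+1}). \tag{2}$$
Write $\Phi_{s,t}(x)$ for the vector $V_s$ obtained from $V_t=x$.

**CONDITION (S).** There are an integer $m\ge1$ and a number $J$ such that
$$\mathbb E\sup_{x}\operatorname{sp}(\Phi_{t,t+m}(x))\le J\qquad\text{for all }t\ge1.$$

For example, (S) holds with $m=1$ if the planner may begin each stage by moving to any state at a cost between $0$ and $J$.

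The *initial decision* is an index $i$ attaining
$$\min_i\max_j\{c_{ij}+p_{ij}\cdot(V_1+\xi_1)\}. \tag{3}$$
Here the $p_{ij}$ are probability vectors, and the number $A$ of pairs $(i,j)$ is finite.

**DEFINITION 2.** Stage $n$ is a *forecast horizon* if one index $i$ is optimal in (3) for every choice of $V_{n+1}\in\mathbb R^M$. The least such $n$ is the *minimal forecast horizon* $L^*$.

Every stage after a forecast horizon is again a forecast horizon. Restricting the possible futures can only reduce $L^*$. We measure the influence of the data after stage $n$ by
$$\Delta_n=\sup_{x,x'}\operatorname{sp}\big(\Phi_{1,n+1}(x)-\Phi_{1,n+1}(x')\big),$$
and we put
$$B=\lceil\max\{500,\ M,\ m,\ 1+J/\sigma\}\rceil,\qquad \Gamma=B^{884}.$$
We have not tried to reduce the exponents.

### 2.1. Forgetting the Terminal Values

The main step is a comparison of two given futures.

**PROPOSITION 1.** *Assume* (S) *and let $\sigma=1$. If $d>0$, $\operatorname{sp}(x-x')\le d$ and $t-s\ge B^{881}(1+1/d)$, then*
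$$\mathbb E\operatorname{sp}\big(\Phi_{s,t}(x)-\Phi_{s,t}(x')\big)\le d/8.$$

PROOF. See the Appendix.

A covering argument extends this to all futures at once.

**THEOREM 1.** *Assume* (S). *For all $n\ge1$ and $0<\varepsilon\le1$,*
$$\Pr(\Delta_n>\varepsilon\sigma)\le 2^{\,1-\varepsilon n/\Gamma}.$$

PROOF. Rescale the costs so that $\sigma=1$. Apply any $N$ consecutive steps of (2) to the whole of $\mathbb R^M$. Let $\delta_j$ be the diameter of the image, measured by $\operatorname{sp}$, after $j$ steps. By (1), $\delta_j$ is nonincreasing. We bound the expected number of indices $j<N$ with $\delta_j>\varepsilon$.

By (S) and Markov's inequality, each group of $m$ steps brings the diameter down to at most $4B$ with conditional probability at least $1/2$. The expected number of indices with $\delta_j>4B$ is therefore at most $2m$.

Next, condition on the first $j$ steps and suppose that $\delta_j\le d$. By comparison of volumes in $\mathbb R^M$ modulo constants, the current image contains a $d/8$-net with at most $17^M$ points. Let $\ell=\lceil B^{881}(1+1/d)\rceil$. By Proposition 1, each group of $\ell$ steps brings a given pair of net points within distance $d/4$ with conditional probability at least $1/2$. The pair then stays that close.

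After $10M\ell$ steps, the probability that some pair is still further apart is at most $17^{2M}2^{-10M}<1/2$. If no pair is, the diameter is at most $d/4+2d/8=d/2$. Hence the expected number of indices with $d/2<\delta_j\le d$ is at most
$$20M\ell\le40B^{882}(1+1/d).$$

Sum this over the values $d=4B\cdot2^{-i}>\varepsilon$, $i\ge0$. There are at most $4B/\varepsilon$ of them, and their reciprocals add up to at most $2/\varepsilon$. The expected number of indices with $\delta_j>\varepsilon$ is thus at most $200B^{883}/\varepsilon$. For $N=\lceil400B^{883}/\varepsilon\rceil\le\Gamma/\varepsilon$ we obtain $\Pr(\delta_N>\varepsilon)\le1/2$.

The $n$ steps that define $\Delta_n$ contain $\lfloor n/N\rfloor$ disjoint blocks of $N$ steps, and these blocks are independent. If the image of any one block has diameter at most $\varepsilon$, then $\Delta_n\le\varepsilon$ by (1). □

### 2.2. Bounding Minimal Forecast Horizons

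**THEOREM 2.** *In the model* (2)–(3), *assume* (S). *Then $L^*$ is finite almost surely, and*
$$\Pr(L^*>n)\le 3A^2\sqrt M\,\Gamma/n\qquad(n\ge1).$$

PROOF. Condition on $\xi_2,\xi_3,\dots$. This fixes the set $\mathcal V=\Phi_{1,n+1}(\mathbb R^M)$ of possible vectors $V_1$.

Take two of the $A$ affine functions in (3), with probability vectors $p\ne p'$. As $V_1$ ranges over $\mathcal V$, their difference stays in an interval of length at most
$$|p-p'|_1\Delta_n\le\sqrt M\,|p-p'|_2\,\Delta_n.$$
This interval is translated by $(p-p')\cdot\xi_1$, a normal variable with standard deviation $\sigma|p-p'|_2$. It therefore contains zero with probability at most $\sqrt M\Delta_n/\sigma$. When $p=p'$, the difference is constant.

If none of the intervals contains zero, the $A$ functions are ordered in the same way throughout $\mathcal V$, and $n$ is a forecast horizon. Consequently,
$$\Pr(L^*>n)\le A^2\sqrt M\;\mathbb E\min\{1,\Delta_n/\sigma\}
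\le A^2\sqrt M\int_0^1 2^{1-\varepsilon n/\Gamma}\,d\varepsilon .$$
The integral is at most $3\Gamma/n$. □

### 2.3. Tightness

Our first example shows that the order $1/n$ cannot be improved. It realizes a reflected random walk as a game; see Peigné and Woess (2011) for the weak contraction properties of such walks.

**EXAMPLE 1.** Let $M=2$ and $\sigma=1$, and write $\bar x=(x_1+x_2)/2$. With $k$ ranging over the integers $|k|\le t+3$, define
$$(T_tx)_1=\min\{\bar x+\tfrac12,\ \min_k\max(x_1-k,\,x_2+k)\},$$
$$(T_tx)_2=\max\{\bar x-\tfrac12,\ \max_k\min(x_1-k,\,x_2+k)\}.$$
Each stage is a finite game of perfect information. The initial decision selects one of the two states at no cost.

The difference $r_t=V_t(1)-V_t(2)$ satisfies $r_t=g_t(r_{t+1}+\zeta_{t+1})$, where the $\zeta_t$ are independent $N(0,2)$ variables and
$$g_t(r)=\min\{1,\ \min_k|r-2k|\}.$$
Thus (S) holds with $m=J=1$.

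Start two recursions from $r_{n+1}=0$ and $r'_{n+1}=d=1/(8n)$. Step $t$ preserves their distance unless an integer separates the two arguments of $g_t$, or $|\zeta_{t+1}|>2t+5$. The first event has conditional probability at most $2d$, since a unimodal density $f$ satisfies $\sum_{k\in\mathbb Z}f(u+k)\le1+\max f$. The probabilities of the second event sum to less than $1/100$. So $|r_1-r_1'|=d$ with probability at least $1/2$.

The density of $\zeta_1$ exceeds $1/5$ on $[-1,0]$. Given $|r_1-r_1'|=d$, the numbers $r_1+\zeta_1$ and $r_1'+\zeta_1$ therefore have opposite signs with probability at least $d/5$. We conclude that
$$\Pr(L^*>n)\ge\frac1{80n}\quad\text{for all }n,\qquad\text{and hence}\qquad\mathbb EL^*=\infty .$$

The next example shows that $M$ and $J/\sigma$ must enter at least polynomially.

**EXAMPLE 2.** Divide the states into two groups of size $M/2$. The planner moves to a uniformly random state of the current group at no cost, or to one of the other group at cost $J$. The initial decision selects a group at no cost.

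The difference between the values of the two groups is a random walk with step variance $4\sigma^2/M$, truncated to $[-J,J]$. The terminal differences $\pm J/2$ lead to opposite initial decisions if all partial sums of the steps stay in $(-J/2,J/2)$. By Kolmogorov's inequality, $\Pr(L^*>n)\ge1/2$ whenever $n+1\le MJ^2/(32\sigma^2)$. For $\sigma=0$ there is no forecast horizon.

## 3. Shortest Paths and Dynamic Lot-sizing Models Without Backlogging

### 3.1. Networks with Bounded Arc Lengths

Consider a network with nodes $0,1,2,\dots$, all reachable from $0$. An arc $(i,j)$ may be present only if $0<j-i\le M$, and it costs $c(i,j)+\xi_i$. The $c(i,j)$ are fixed. The $\xi_i$ are independent, with densities $f_i$ such that $\sqrt{f_i}$ is absolutely continuous and
$$4\int\big((\sqrt{f_i})'\big)^2\le\sigma^{-2}. \tag{4}$$
This bound on the Fisher information admits the $N(0,\sigma^2)$ law, as well as laws of bounded support. Shortest paths are almost surely unique.

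Following Federgruen and Tzur (1995), let $F(j)$ be the cost of the shortest path to $j$, and let $q(j)$ be the first node after $0$ on that path. Node $j$ is a forecast horizon if the first arc of the shortest path to every later node is the same, whatever the costs of the arcs that end after $j$. Again $L^*$ denotes the least such node.

For $j\ge M$, every path to a later node meets the set $W_j=\{j-M+1,\dots,j\}$. Hence $j$ is a forecast horizon if $q$ is constant on $W_j$. This is the sufficiency argument in their Theorem 1. Let $s_j=\max_{W_j}F-\min_{W_j}F$.

**CONDITION (S′).** There are $m\ge1$ and $J>0$ such that $\mathbb E[s_t\mid\xi_0,\dots,\xi_j]\le J$ whenever $j\ge M$ and $t\ge j+m$.

**THEOREM 3.** (*a*) *Assume* (4) *and* (S′). *Let $N=\max\{m,\lceil2^{15}MJ^2/\sigma^2\rceil\}$. Then*
$$\Pr\big(L^*>M+r(N+1)M\big)\le2^{-r}\qquad(r=1,2,\dots).$$

(*b*) *There is an absolute constant $c_0>0$ with the following property. For every $M$ divisible by $4$ and every $J\ge60\sigma$, some network and some densities satisfy* (4) *and* (S′) *with $m=1$, and have $\Pr(L^*>c_0M^2J^2/\sigma^2)\ge1/2$.*

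PROOF. (a) Fix $j\ge M$ and condition on $\xi_0,\dots,\xi_j$. Put $n=(N+1)M$ and $t=j+n$. Once $q$ is constant on one of the sets $W_i$, it is constant on all later ones. It therefore suffices to show that $q$ is constant on $W_t$ with probability at least $1/2$.

Color each possible value of $q$ red or blue, and give node $i$ the color of $q(i)$. We show that, for every coloring, both colors occur in $W_t$ with probability at most $1/4$. This is enough, since a uniformly random coloring separates two distinct values with probability $1/2$.

Let $\delta=32J/N$. For $i=j+1,\dots,t$ in turn, set $\xi_i'=\xi_i-\delta$ if node $i$ is red under $\xi'$, and $\xi_i'=\xi_i$ otherwise. Leave the other perturbations unchanged. This is well defined, because the color of $i$ depends only on the perturbations at earlier nodes. Primes will denote quantities computed from $\xi'$. Clearly $F'\le F$.

Suppose that $i$ is blue under $\xi'$. No cost on its $\xi'$-shortest path has been changed. That path is thus also $\xi$-shortest, so $F'(i)=F(i)$ and $i$ is blue under $\xi$. It follows that red nodes remain red.

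Let $\mathcal R$ be the event that $W_t$ contains a red node, and $\mathcal R^*$ the event that all its nodes are red. If $u\in W_t$ is red under $\xi$, its shortest path has at least $N$ nodes strictly between $j$ and $u$. All of them are red, so $F'(u)\le F(u)-32J$. If some $v\in W_t$ is blue under $\xi'$, then $F'(v)=F(v)$, and hence $s_t+s_t'\ge32J$. Thus
$$\xi\in\mathcal R\cap\{s_t<16J\}\quad\Longrightarrow\quad\xi'\in\mathcal R^*\cup\{s_t\ge16J\}. \tag{5}$$

By (4) and the Cauchy–Schwarz inequality,
$$\int\sqrt{f_i(x)f_i(x+\delta)}\,dx\ge1-\frac{\delta^2}{8\sigma^2}.$$
Integrating one coordinate at a time, starting with the last, shows that the laws of $\xi$ and $\xi'$ have Hellinger affinity at least $1-n\delta^2/(8\sigma^2)$. Their total variation distance is therefore at most $\delta\sqrt n/(2\sigma)\le1/8$.

By (S′), $\Pr(s_t\ge16J)\le1/16$. Now (5) gives
$$\Pr(\mathcal R)-\Pr(\mathcal R^*)\le\tfrac1{16}+\tfrac1{16}+\tfrac18=\tfrac14.$$

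(b) Let $M=4k$. Let $\varphi$ be the piecewise linear function through the points
$$(0,0),\quad(k^{-1/2},k^{-1/4}),\quad(1,k^{-1/4}),\quad(2,1),\quad(3,0),$$
extended by zero. Then $\int\varphi'^2\le3$ and $2/3\le\int\varphi^2\le3$. The density proportional to $\varphi^2$ thus has Fisher information at most $18$, and it is at least $k^{-1/2}/3$ on $[k^{-1/2},2]$. The minimum of $k$ independent samples exceeds $k^{-1/2}+u$ with probability at most $e^{-u\sqrt k/9}$, so its variance is $O(1/k)$. Let each $\xi_i$ be $5\sigma$ times such a sample. Then (4) holds and $0\le\xi_i\le15\sigma$.

Arrange the nodes after $0$ in layers, each made of two lanes of $k$ nodes. Join node $0$ to the first layer at no cost. Join consecutive layers completely, at cost $0$ within a lane and $J/2$ across lanes. Each $W_t$ meets at most three layers, so $s_t\le J/2+30\sigma\le J$.

Until it first leaves $(-J/2,J/2)$, the difference between the values of the two lanes is a centered random walk with step variance $O(\sigma^2/k)$. By Kolmogorov's inequality, it stays inside for $\Omega(kJ^2/\sigma^2)$ layers with probability at least $1/2$. During this time no shortest path changes lanes, and the future can favor either lane. Since each layer has $2k$ nodes, the claim follows. □

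### 3.2. General Concave Costs with Perturbed Setup Costs

Short forecast horizons in lot-sizing were documented numerically by Federgruen and Tzur (1994). Chand et al. (1990) proved existence results for undiscounted models whose data are constant over an initial interval. Theorem 3 allows the data to vary in every period.

Let the demands satisfy $1\le d_t\le d^*$. An order of size $x>0$ in period $t$ costs $K_t+\xi_{t-1}+c_t(x)$. The $\xi_t$ are independent and satisfy (4), and the perturbed setup costs lie in $[0,K^*]$. The functions $c_t$ are concave, vanish at $0$, and have slopes in $[0,c^*]$. The holding cost functions are concave, vanish at $0$, and have slopes at least $h_*>0$. Put
$$M=\lfloor(K^*+c^*)/h_*\rfloor+2,\qquad J=M(K^*+c^*d^*).$$

**COROLLARY 1.** *In this model the bound of Theorem* 3(*a*) *holds with $m=1$. In particular, $\mathbb EL^*=O(M+M^2J^2/\sigma^2)$.*

PROOF. It is optimal to order only when the inventory is zero (Zangwill 1968). Arc $(i,t)$ then represents an order in period $i+1$ that lasts through period $t$.

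Suppose that $i\le j-M$ and $t\ge j$, and let $X\ge1$ be the total demand of periods $j,\dots,t$. A new order of size $X$ in period $j$ saves at least
$$X\big(h_*(M-1)-c^*\big)-K^*>0.$$
This uses no bounds on the data after period $j$. So every optimal path beyond $j$ meets $W_j$, and arcs longer than $M$ may be deleted.

Moreover, $0\le F(t+1)-F(t)\le K^*+c^*d^*$, which gives (S′). □

## 4. Dynamic Lot-sizing Models with Backlogging and Ambiguous Demands

We now let the demand in period $t$ take finitely many nonnegative integer values. Its distribution is chosen adversely from a nonempty set $\mathcal P_t$, as in the robust dynamic programs of Iyengar (2005). Known demands, known distributions and demand intervals are special cases.

The inventory level lies in a set of $M$ consecutive integers, whose least element $-b$ is the backlog limit. Demand beyond this limit is lost. In period $t$ the planner moves from level $v$ to any level $z$, by ordering or disposal, at a cost $c_t(z-v)\in[0,J]$. If the demand is $d$, the holding, backlogging and lost sales costs total $h_t(z,d)$. The functions $c_t$ and $h_t$ may have any shape. The resulting operator is
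$$(T_tx)_v=\min_z\Big\{c_t(z-v)+\sup_{p\in\mathcal P_t}\sum_d p(d)\big[h_t(z,d)+x_{\max(z-d,-b)}\big]\Big\}. \tag{6}$$
In each period, the cost of each ending inventory level receives an independent $N(0,\sigma^2)$ perturbation. Assume that the initial inventory is given and that $\mathcal P_0$ is a polytope with $k$ vertices.

**COROLLARY 2.** *In this model a forecast horizon for the initial order exists almost surely, and*
$$\Pr(L^*>n)\le3k^2M^{5/2}\,\Gamma/n,$$
*where $\Gamma$ is computed with $m=1$.*

PROOF. The map (6) is a Bellman operator. The supremum does not depend on $v$, so $\operatorname{sp}(T_tx)\le J$ for all $x$. The initial decision has the form (3) with $A=kM$. Apply Theorem 2. □

## 5. Additional Examples

Risk-averse programs (Ruszczyński 2010) replace the expectation by a monotone, translation-equivariant risk measure. Their recursions are Bellman operators, so Theorem 1 applies whenever (S) holds. On a finite probability space, conditional value at risk is a maximum of finitely many expectations. With this risk measure and finitely many initial actions, Theorem 2 applies as well.

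Theorem 1 also covers nonstationary zero-sum stochastic games with simultaneous moves, subject to (S). For these games it bounds the dependence of the relative values on the distant future. We make no claim about exact forecast horizons for mixed initial strategies, which can vary continuously with $V_1$.

## Appendix. Proof of Proposition 1

The idea is as follows. At each step, the difference between two value functions is averaged by a stochastic matrix. Averaging uses up variance, so the states that influence the final result can only rarely acquire new values of the difference. In a stretch of steps where this almost never happens, the two recursions have nearly equal derivatives at those states. If the difference were still far from constant, switching from one recursion to the other and back would then raise the mean of a certain bounded statistic. But a switch at randomly chosen times changes the law of the perturbations too little for that.

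### A.1. Reductions and Notation

Put
$$R=B^3,\qquad H=B^{11},\qquad W=2H+1,\qquad\eta=B^{-20}.$$
Suppose first that $d\le\eta^{31}$. Choose a multiple $L$ of $W$ with
$$20\eta^{-13}/d\le L\le40\eta^{-13}/d.$$

Number the steps of (2) in the order in which they are executed, and relabel the operators and perturbations accordingly:
$$y_t=x_t+\xi_t,\qquad x_{t+1}=T_t(y_t)\qquad(0\le t<L).$$
We call $y=(y_t)$ the *path* from $x_0=x$. Define $x_t'$ in the same way from $x_0'=x'$, with the same perturbations, and put $D_t=x_t'-x_t$. After adding a constant to $x'$, we have $0\le D_t\le d$ for all $t$, by (1). Let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$. We shall prove that
$$\mathbb E\operatorname{sp}(D_L)^2\le d^2/64. \tag{A1}$$

This implies the proposition for $d\le\eta^{31}$, because further steps cannot increase $\operatorname{sp}(D_t)$. For larger $d$, cut the segment from $x$ to $x'$ into $k$ equal pieces, where $\eta^{31}/2\le d/k\le\eta^{31}$. Apply (A1) to each piece and use the triangle inequality. This takes at most $80\eta^{-44}\le B^{881}$ steps.

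We may assume that every $T_t$ is smooth and that (S) holds with $B$ in place of $J$. Indeed, convolution with a smooth probability density supported in $[-\theta,\theta]^M$ yields Bellman operators. It changes the result of $t$ steps by at most $t\theta$, uniformly in the starting vector and the perturbations. We can therefore let $\theta\to0$ in (A1).

The Jacobians $\nabla T_t$ are now stochastic matrices. Probability vectors are written as rows. Squares and absolute values of vectors are taken coordinatewise.

**LEMMA 1.** *Let each $h_t$ be a measurable function of $\xi_0,\dots,\xi_{t-1}$, with $\sum_t|h_t|_2^2\le\varepsilon^2\le1$ everywhere. The law of $\xi+h$ has a density with respect to that of $\xi$, of the form*
$$\Lambda=\prod_t\exp\big(g_t\cdot\xi_t-|g_t|_2^2/2\big).$$
*Here $g_t$ is $\mathcal F_t$-measurable, and it vanishes identically if $h_t$ does. Moreover, $\operatorname{Var}\Lambda\le2\varepsilon^2$, and*

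(*a*) $|\mathbb EG(\xi+h)-\mathbb EG(\xi)|\le2\varepsilon$ *if* $|G|\le1$;

(*b*) $\mathbb EG(\xi+h)\le2\sqrt{\mathbb EG(\xi)}$ *if* $0\le G\le1$.

PROOF. The map $\xi\mapsto\xi+h$ can be inverted one step at a time. So $h_t$ is a function $g_t$ of the earlier shifted variables, and the conditional normal densities give the formula for $\Lambda$. Also,
$$\Lambda^2\le e^{\varepsilon^2}\prod_t\exp\big(2g_t\cdot\xi_t-2|g_t|_2^2\big),$$
and the product has mean one. Thus $\mathbb E\Lambda^2\le e^{\varepsilon^2}\le1+2\varepsilon^2$. Parts (a) and (b) follow from the Cauchy–Schwarz inequality. □

### A.2. The Influence of a State

Let $u$ be the uniform probability vector. For $0\le s\le L$, define
$$w_s(y)=u\,\nabla T_{L-1}(y_{L-1})\cdots\nabla T_s(y_s).$$
Let $\psi_s(x)$ be the expectation of $w_s(y)$ when the path starts from $x_s=x$. The probability vector $\psi_s(x)$ measures the influence of each state on the final values.

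We need two variants. For the first, put
$$P_t=\int_0^1\nabla T_t(y_t+\lambda D_t)\,d\lambda,\qquad \bar w_s=uP_{L-1}\cdots P_s.$$
Note that $D_{t+1}=P_tD_t$.

For the second, let $z$ be uniform on $[-\eta,\eta]^M$, and put
$$S_t(y)=\mathbb E_z\nabla T_t(y+z),\qquad S_t=S_t(y_t).$$
Divide the $L$ steps into consecutive *windows* $\{a,\dots,b-1\}$ with $b=a+W$. For a given window, define
$$\hat w_s=\psi_b(x_b)\,S_{b-1}\cdots S_s\qquad(a\le s\le b).$$

**LEMMA 2.** *For every state $v$:*

(*a*) *if $\|x-\tilde x\|\le\eta$, then $\psi_s(x)_v\le2\sqrt{\psi_s(\tilde x)_v}$;*

(*b*) $\big|\mathbb E[\bar w_s\mid\mathcal F_s]-\psi_s(x_s)\big|_1\le\eta^8/8$;

(*c*) $\mathbb E[\hat w_s(v)\mid\mathcal F_s]\le2\sqrt{\psi_s(x_s)_v}$.

PROOF. (a) Apply Lemma 1(b) with the single shift $h_s=x-\tilde x$.

For the other parts, condition on $\mathcal F_s$. Suppose that $r_t$ is $\mathcal F_t$-measurable for each $t\ge s$. Then $y+r$ is the path from $x_s$ driven by $\xi+h$, where
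$$h_s=r_s,\qquad h_t=r_t+T_{t-1}(y_{t-1})-T_{t-1}(y_{t-1}+r_{t-1})\quad(t>s).$$
Each $h_t$ is $\mathcal F_t$-measurable, and $\|h_t\|\le\|r_t\|+\|r_{t-1}\|$ for $t>s$.

(b) The vector $\bar w_s$ is the average of $w_s(y+r)$ over $r_t=\lambda_tD_t$, with independent uniform $\lambda_t\in[0,1]$. For fixed $(\lambda_t)$, Lemma 1 applies with $\varepsilon=2d\sqrt{ML}$, and
$$(2\varepsilon)^2\le640M\eta^{-13}d\le640M\eta^{18}\le\eta^{16}/64.$$
Apply Lemma 1(a) to the inner product of $w_s$ with an arbitrary vector of signs.

(c) Let the $r_t$ be independent copies of $z$ for $s\le t<b$, and let $r_t=0$ for $t\ge b$. Then $\hat w_s=\mathbb E[w_s(y+r)\mid\mathcal F_b]$. For fixed $r$ we have $\sum_t|h_t|_2^2\le4\eta^2M(W+1)\le1$, so Lemma 1(b) applies. □

### A.3. An Estimate for One Step

For a step $t$, a state $v$ and a point $y\in\mathbb R^M$, define the difference function
$$\mu_{t,v}(y)=T_t(y+D_t)_v-T_t(y)_v\in[0,d].$$
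Thus $\mu_{t,v}(y_t)=D_{t+1}(v)$. Put $\gamma=\eta^2d$. Let $N_{t,v}(y)=1$ if $\mu_{t,v}(y)$ is at distance at least $\gamma$ from every coordinate of $D_t$, and let $N_{t,v}(y)=0$ otherwise. Writing $S_t(y)_v$ for row $v$ of $S_t(y)$, define
$$e_{t,v}(y)=\big|S_t(y+D_t)_v-S_t(y)_v\big|_1+\big|\mu_{t,v}(y)-S_t(y)_vD_t\big|.$$
Let $\zeta$ be equal to $z$ or to $\lambda z$ with equal probabilities, where $\lambda$ is independent of $z$ and uniform on $[0,1]$.

**LEMMA 3.** *For every $y$,*
$$e_{t,v}(y)\le Md/\eta\qquad\text{and}\qquad e_{t,v}(y)\le4\,\mathbb E_\zeta N_{t,v}(y+\zeta)+3M^2\eta d.$$

PROOF. We drop the subscripts. Suppose that a continuous function $\phi$ takes its values in an interval of length $\omega$. Differentiating its average over a cube gives
$$|\nabla\mathbb E_z\phi(y+z)|_1\le M\omega/(2\eta).$$
Take $\phi(y)=T(y+\lambda D)_v-T(y)_v$. It follows that
$$|S(y+\lambda D)-S(y)|_1\le Md/(2\eta)\qquad(0\le\lambda\le1).$$
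Both $\mu(y)$ and $S(y)D$ lie in $[0,d]$, so the first inequality follows.

For $r\in[0,d]$, let $\chi(r)$ be the length of the set of points in $[0,r]$ at distance at least $\gamma$ from every coordinate of $D$. Then $0\le r-\chi(r)\le2M\gamma$. The function $\chi\circ\mu$ is $2$-Lipschitz in $\|\cdot\|$, and it is locally constant on the open set $\{N=0\}$.

We have $S(y+D)-S(y)=\nabla\mathbb E_z\mu(y+z)$. Splitting $\mu$ into $\chi\circ\mu$ and $\mu-\chi\circ\mu$ gives
$$|S(y+D)-S(y)|_1\le2\,\mathbb E_zN(y+z)+M^2\gamma/\eta.$$
The same splitting, with integration along the segment from $y$ to $y+z$, gives
$$|\mu(y)-\mathbb E_z\mu(y+z)|\le2\eta\,\mathbb E_{\lambda,z}N(y+\lambda z)+2M\gamma.$$
Finally, $\mathbb E_z\mu(y+z)=\int_0^1S(y+\lambda D)D\,d\lambda$, so
$$|\mathbb E_z\mu(y+z)-S(y)D|\le Md^2/(2\eta).$$
Add these three bounds. Each of the three terms not involving $N$ is at most $M^2\eta d$. □

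### A.4. Choosing a Window

For a given window, define the total error
$$\mathcal E=\sum_{t=a}^{b-1}\sum_v\hat w_{t+1}(v)\,e_{t,v}(y_t).$$

**LEMMA 4.** *Some window satisfies $\mathbb E\,\mathcal E\le5WM^3\eta d$.*

PROOF. Since $\bar w_t=\bar w_{t+1}P_t$ and $D_{t+1}=P_tD_t$, the number $\bar w_tD_t$ does not depend on $t$, and
$$\bar w_tD_t^2-\bar w_{t+1}D_{t+1}^2=\sum_{v,v'}\bar w_{t+1}(v)P_t(v,v')\big(D_t(v')-D_{t+1}(v)\big)^2. \tag{A2}$$
The right side is at least $\gamma^2\sum_v\bar w_{t+1}(v)N_{t,v}(y_t)$. Summing over $t$ gives
$$\sum_{t,v}\bar w_{t+1}(v)N_{t,v}(y_t)\le d^2/\gamma^2=\eta^{-4}.$$

Define
$$p_t=\sum_v\Pr\big(N_{t,v}(y_t)=1,\ \psi_{t+1}(x_{t+1})_v\ge\eta^8/4\big).$$
Each of these events belongs to $\mathcal F_{t+1}$. On it, Lemma 2(b) gives $\mathbb E[\bar w_{t+1}(v)\mid\mathcal F_{t+1}]\ge\eta^8/8$. Hence $\sum_tp_t\le8\eta^{-12}$, and one of the $L/W$ windows has
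$$\sum_{t=a}^{b-1}p_t\le8\eta^{-12}W/L\le\tfrac25W\eta d. \tag{A3}$$

Fix this window and a step $t$ in it. We bound $\mathbb E\sum_v\hat w_{t+1}(v)e_{t,v}(y_t)$ by distinguishing three cases.

*Case 1: $\psi_{t+1}(x_{t+1})_v<\eta^4$.* By Lemma 2(c), the conditional mean of $\hat w_{t+1}(v)$ given $\mathcal F_{t+1}$ is at most $2\eta^2$. By the first bound of Lemma 3, these terms contribute at most $2M^2\eta d$.

*Case 2: $|\xi_t|_1>1/\eta$.* This event has probability at most $\eta^2\,\mathbb E|\xi_t|_1^2\le M^2\eta^2$. It contributes at most $M^3\eta d$.

*Case 3: neither of the above.* We use the second bound of Lemma 3. Its constant term contributes at most $3M^2\eta d$. For the other term, bound $\hat w_{t+1}(v)$ by $1$, and condition on $\zeta$ and $\mathcal F_t$. By (1) and Lemma 2(a),
$$\psi_{t+1}\big(T_t(y_t+\zeta)\big)_v\ge\eta^8/4.$$
The standard normal density $\rho$ on $\mathbb R^M$ satisfies
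$$\rho(\xi_t)/\rho(\xi_t+\zeta)=\exp\big(\xi_t\cdot\zeta+|\zeta|_2^2/2\big)\le e^{3/2}<5.$$
Changing the variable of integration from $\xi_t$ to $\xi_t+\zeta$ shows that this term contributes at most $20p_t$.

Summing over the window and using (A3), we obtain
$$\mathbb E\,\mathcal E\le W(5M^2+M^3+8)\eta d\le5WM^3\eta d. \qquad\square$$

### A.5. Switching Between the Two Recursions

Fix the window of Lemma 4. Let $c=a+H$, so that $b=c+H+1$. For $x\in\mathbb R^M$, define the truncated relative values
$$X(x)_v=\min\{x_v-\min_{v'}x_{v'},\ R\}.$$
Consider the following functions of $\xi$:
$$\pi=\psi_b(x_b),\qquad Z=S_{b-1}\cdots S_aD_a/d,\qquad U=S_{b-1}\cdots S_cX(x_c),$$
$$Q=\operatorname{Cov}_\pi(Z,U).$$
The covariance is taken over a state drawn from $\pi$. Since $0\le Z\le1$ and $0\le U\le R$, we have $|Q|\le R/4$.

For $k=1,\dots,H$, let $h^k$ be the shift with
$$h^k_{c-k}=D_{c-k},\qquad h^k_{c+k}=-D_{c+k},$$
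and with all other entries zero. The path driven by $\xi+h^k$ equals $y_t+D_t$ for $c-k\le t<c+k$, and equals $y_t$ otherwise. In particular, $D_a$, $x_b$ and $\pi$ are unchanged, while $x_c$ becomes $x_c'$. A superscript $k$ denotes evaluation at $\xi+h^k$.

*An upper bound on the mean change.* Let $\Lambda_k$ be the density given by Lemma 1 for $h^k$. Then $\operatorname{Var}\Lambda_k\le4Md^2$. For $j\ne k$, the product $\Lambda_j\Lambda_k$ consists of four factors at four distinct steps, each with conditional mean one. So the $\Lambda_k$ are uncorrelated. By the Cauchy–Schwarz inequality,
$$\frac1H\sum_{k=1}^H\mathbb E(Q^k-Q)=\mathbb E\Big[Q\Big(\frac1H\sum_{k=1}^H\Lambda_k-1\Big)\Big]\le\frac{Rd}2\sqrt{M/H}. \tag{A4}$$

*A lower bound on each change.* For $a\le s<b$ we have the identities
$$S^k_{b-1}\cdots S^k_s-S_{b-1}\cdots S_s=\sum_{t=s}^{b-1}S_{b-1}\cdots S_{t+1}(S^k_t-S_t)S^k_{t-1}\cdots S^k_s,$$
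$$S_{b-1}\cdots S_sD_s-D_b=\sum_{t=s}^{b-1}S_{b-1}\cdots S_{t+1}(S_tD_t-D_{t+1}).$$
Each $S_t^k$ equals $S_t(y_t)$ or $S_t(y_t+D_t)$, and $\pi S_{b-1}\cdots S_{t+1}=\hat w_{t+1}$. Put
$$U'=S_{b-1}\cdots S_cX(x_c'),\qquad Y=S_{b-1}\cdots S_cD_c.$$
The two identities and the definition of $\mathcal E$ give
$$\pi|Z^k-Z|\le\mathcal E,\qquad\pi|U^k-U'|\le R\,\mathcal E,\qquad\pi|dZ-D_b|\le\mathcal E,\qquad\pi|Y-D_b|\le\mathcal E. \tag{A5}$$

We use the inequality $|\operatorname{Cov}_\pi(f,g)|\le\operatorname{sp}(f)\,\pi|g|$ in the decomposition
$$Q^k-Q=\operatorname{Cov}_\pi(Z^k-Z,U^k)+\operatorname{Cov}_\pi(Z,U^k-U')+\operatorname{Cov}_\pi(Z,U'-U).$$
By (A5), each of the first two terms is at least $-R\,\mathcal E$.

Let $\mathcal G$ be the event that $\operatorname{sp}(x_c)\le R$ and $\operatorname{sp}(x_c')\le R$. Since $c\ge m$, Condition (S) gives $\Pr(\text{not }\mathcal G)\le B/R$. On $\mathcal G$, the vector $X(x_c')-X(x_c)$ equals $D_c$ plus a constant. The third term is then
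$$\operatorname{Cov}_\pi(Z,Y)=\operatorname{Cov}_\pi(Z,Y-D_b)+\operatorname{Cov}_\pi(Z-D_b/d,\,D_b)+\operatorname{Var}_\pi(D_b)/d,$$
which is at least $\operatorname{Var}_\pi(D_b)/d-2\mathcal E$ by (A5).

Outside $\mathcal G$ we still have $\|X(x_c')-X(x_c)\|\le d$. There the third term is at least $-d$, and hence at least $\operatorname{Var}_\pi(D_b)/d-2d$. Thus, for every $k$,
$$Q^k-Q\ge\operatorname{Var}_\pi(D_b)/d-4R\,\mathcal E-2d\,\mathbf 1_{\text{not }\mathcal G}.$$
Combining this with (A4) and Lemma 4, we obtain
$$\mathbb E\operatorname{Var}_\pi(D_b)\le d^2\Big(\frac R2\sqrt{M/H}+20RWM^3\eta+\frac{2B}R\Big). \tag{A6}$$

*Conclusion.* By (A2), the variance of $D_t$ under $\bar w_t$ is nonincreasing in $t$. Hence
$$\frac{\operatorname{sp}(D_L)^2}{2M}\le\operatorname{Var}_u(D_L)\le\operatorname{Var}_{\bar w_b}(D_b)\le\bar w_b\,(D_b-\pi D_b)^2.$$
By Lemma 2(b), the conditional mean of the right side given $\mathcal F_b$ is at most $\operatorname{Var}_\pi(D_b)+\eta^8d^2/8$. Inserting (A6) and the values of $R$, $H$, $W$ and $\eta$ yields
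$$\mathbb E\operatorname{sp}(D_L)^2\le d^2\Big(\frac1B+\frac{120}{B^2}+\frac4B+\frac1B\Big)\le\frac{7d^2}B\le\frac{d^2}{64}.$$
This is (A1). □
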